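# Tight hardness of approximation for unbalanced multi-linear optimization with quadratic constraints, under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the maximization of a $d$-linear function whose arguments, of dimensions $n_1\le\cdots\le n_d$, each range over an intersection of at most $m$ co-centered ellipsoids. In 2010, He, Li and Zhang gave a polynomial-time algorithm with approximation ratio $\Omega\big((n_1\cdots n_{d-2})^{-1/2}\log^{-(d-1)}m\big)$ and left its tightness open, even for $d=3$. We show that the exponent $1/2$ is optimal under the randomized exponential time hypothesis: for every fixed $d\ge3$ and $\epsilon>0$, no polynomial-time algorithm estimates the optimal value with ratio $(n_1\cdots n_{d-2})^{-1/2+\epsilon}$. The hard instances are unbalanced, in that $n_{d-1}$, $n_d$ and $m$ are quasi-polynomial in $n_1$. The result does not cover equal dimensions or spherical constraints. The main new tool is a cancellation property of the probabilities that random subspaces over a large finite field lie in the zero set of a low-degree polynomial map.

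**Keywords** Multi-linear optimization · Ellipsoidal constraints · Hardness of approximation · Exponential time hypothesis

**Mathematics Subject Classification** 15A69 · 68Q17 · 90C26 · 90C60

## 1 Introduction

Many non-convex problems ask for the maximum of a multi-linear function over a product of symmetric convex sets. Over Euclidean balls this maximum is the spectral norm of a tensor, which governs rank-one approximation and the detection of quantum entanglement [8]. Over hypercubes it measures how much better than a random assignment one can do on a system of linear equations modulo 2 [9,19]. Balls, hypercubes and bounded symmetric polytopes are all intersections of (possibly degenerate) co-centered ellipsoids, so this class of constraints is a natural common setting.

On the algorithmic side, Nemirovski, Roos and Terlaky [22] showed that a quadratic form can be maximized over $m$ such ellipsoids with ratio $\Omega(1/\log m)$, and Luo and Zhang [21] studied quartic forms. He, Li and Zhang [11] treated every degree $d$. Apart from logarithms, their algorithm for multi-linear functions loses the square root of each of the $d-2$ smallest dimensions, and nothing for the two largest. The same square roots occur in the work of Khot and Naor [19] on the hypercube, So [26] on the sphere, Hou and So [13] on $L_p$-balls, and He et al. [10] on random sampling. They also occur in the analyses of sum-of-squares relaxations by Bhattiprolu et al. [4], Hsieh et al. [14], and Jeronimo, Wu and Xu [16].

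The known lower bounds are much weaker. For cubic forms on the hypercube, Håstad and Venkatesh [9] excluded a factor $2^{(\log n)^{1-\epsilon}}$ unless NP has quasi-polynomial-time algorithms. For the sphere, Barak et al. [2] and Harrow and Montanaro [8] excluded constant factors, and some growing ones, under the exponential time hypothesis. Random cubic forms give sum-of-squares integrality gaps of order about $n^{1/4}$ (see the discussion in [14]), and Tang, Han and Zhang [27] derive lower bounds for the spectral norm from average-case problems. A square root barrier is known for the diameter of a convex body given by an oracle [5], but an oracle bound does not apply to explicitly given input. At the end of their section on ellipsoidal constraints, He, Li and Zhang [11] left open whether their ratios are tight, and they singled out the case $d=3$.

We answer this question for their multi-linear model with ellipsoidal constraints, as far as the exponent is concerned. Under the randomized exponential time hypothesis, none of the $d-2$ square roots can be replaced by a smaller power. In our instances the two largest dimensions and the number of constraints are quasi-polynomial in the other dimensions, so they affect the ratio of [11] only by a polylogarithmic factor. To our knowledge, this is the first hardness result for this model that matches the algorithmic exponent in a degree above two. The precise statement is in the next section.

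## 2 Models, notation, and the organization of the paper

Let $F(x^1,\ldots,x^d)$ be a multi-linear function of $x^k\in\Re^{n_k}$, where $n_1\le\cdots\le n_d$. We keep the name used in [11] for the model

$$
\begin{array}{lll}
(B^1_{\max}) & \max & F(x^1,x^2,\ldots,x^d)\\
& \text{s.t.} & (x^k)^{\mathrm T}Q^k_i\,x^k\le1,\quad k=1,\ldots,d,\quad i=1,\ldots,m_k,
\end{array}
$$

where $Q_i^k\succeq0$ and $\sum_iQ_i^k\succ0$. Put $m=\max_k m_k$. We also use the auxiliary model

$$
\begin{array}{lll}
(P_{\max}) & \max & \Phi(x)=\displaystyle\sum_{j=1}^J\max_{a\in A_j}|a^{\mathrm T}x|\\
& \text{s.t.} & |b_i^{\mathrm T}x|\le1,\quad i=1,\ldots,m,
\end{array}
$$

where $A_1,\ldots,A_J$ are finite subsets of $\Re^n$ and the vectors $b_i$ span $\Re^n$.

All data are rational and listed explicitly. We write $N$ for the encoding length of an instance and $v(\cdot)$ for its optimal value. An algorithm has *approximation ratio* $\tau\in(0,1]$ if, with probability at least $2/3$, it returns a number in $[\tau v,v]$. Lower bounds for such algorithms also apply to algorithms that return feasible solutions.

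The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $s$ variables in time $O(2^{cs})$. By the sparsification lemma [15] and the standard linear-size reductions [6], it implies that no such algorithm decides 3-colorability of graphs with $s$ vertices and maximum degree 4 in time $2^{o(s)}$.

**Theorem 1** *Assume rETH, and fix $d\ge3$ and $0<\epsilon<1/2$. Then Problem $(B^1_{\max})$ admits no polynomial-time randomized algorithm with approximation ratio*
$$(n_1n_2\cdots n_{d-2})^{-\frac12+\epsilon}.$$
*This holds even when $n_1=\cdots=n_{d-2}=n$, every $Q_i^k$ has rank one, $x^{d-1}$ and $x^d$ range over hypercubes, and $\log N\le(\log n)^K$ for a constant $K=K(d,\epsilon)$.*

On these instances every fixed power of $\log N$ is $n^{o(1)}$. Hence rETH excludes every ratio of the form $\Omega(n_1^{-\alpha_1}\cdots n_{d-2}^{-\alpha_{d-2}}\log^{-c}N)$ with $\sum_k\alpha_k<(d-2)/2$. Table 1 compares the lower bounds with Theorems 5 and 6 of [11]. The attainable ratio for $(P_{\max})$ follows from Theorem 5 of [11] through Lemma 6 below.

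**Table 1** Attainable and excluded polynomial-time approximation ratios

| Subsection | Model | Attainable by [11] | Excluded under rETH |
|---|---|---|---|
| 4.1 | $(P_{\max})$ | $\Omega(n^{-1/2}\log^{-2}N)$ | $n^{-1/2+\epsilon}$ |
| 4.2 | $(B^1_{\max})$, $d=3$ | $\Omega(n_1^{-1/2}\log^{-2}m)$ | $n_1^{-1/2+\epsilon}$ |
| 4.2 | $(B^1_{\max})$, $d\ge3$ | $\Omega((n_1\cdots n_{d-2})^{-1/2}\log^{-(d-1)}m)$ | $(n_1\cdots n_{d-2})^{-1/2+\epsilon}$ |

The following elementary observation shows what a reduction to $(P_{\max})$ has to overcome.

**Proposition 1** *If the constraints of $(P_{\max})$ are replaced by $\|x\|\le1$, then the problem admits a polynomial-time randomized algorithm with approximation ratio $\Omega(n^{-1/4})$.*

*Proof* Scale so that $\sum_j\max_{a\in A_j}\|a\|=1$, and let $\delta$ be the optimal value. There are $a_j\in\pm A_j$ whose sum $\bar a$ has norm $\delta$. Since $\sum_ja_j^{\mathrm T}\bar a=\delta^2$, some normalized input vector $x=a_j/\|a_j\|$ has $\Phi(x)\ge\delta^2$. A random unit vector has $\mathsf E[\Phi(x)]=\Omega(n^{-1/2})$. As $\Phi\le1$ on the ball, polynomially many trials attain half of this expectation with high probability. The better of the two values is at least their geometric mean, which is $\Omega(\delta n^{-1/4})$. □

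To pass the exponent $1/4$, the constraints must therefore cut off the solutions built from a few input vectors. They must also keep the intended solution, which the reduction does not know.

We achieve this as follows. A coloring is encoded by a polynomial map over a finite field, and the intended solution lists the restrictions of this map to small subspaces. An objective vector lists, with signed weights, the same data for a local solution on a large subspace. A constraint vector is the part of an objective vector that lies over the zero set of a polynomial. The weights make every constraint vector almost orthogonal to every possible intended solution (Sect. 3.1). If no coloring exists, then any choice of one objective vector for each large subspace has a very short average once suitable constraint vectors are subtracted (Sects. 3.2 and 3.3). A random projection then reduces the dimension to about the square of the gap (Sect. 4).

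Several ingredients are adapted from earlier work. The encoding uses routing and zero-testing as in short probabilistically checkable proofs [3,23]. Vector-valued low-degree encodings were used for reductions from the exponential time hypothesis by Guruswami et al. [7]. Proposition 2 uses the transitivity idea of Raz and Safra [24]. Proposition 3 adapts the differential equation argument of Kopparty [20] and of Kalev and Ta-Shma [17]. The weights in Sect. 3.1 are those of Richardson extrapolation, and large linear subspaces of hypersurfaces have been studied by Kazhdan and Polishchuk [18]. The new elements are Theorem 2 and its use in designing constraints.

Throughout, $q$ is a prime, $\mathbb F$ is the field with $q$ elements, and $\bar{\mathbb F}$ is its algebraic closure. Subspaces are linear, $\langle\cdot\rangle$ denotes linear span, and random elements of finite sets are uniform. We use three known facts.

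**Fact 1** [25] A nonzero polynomial of degree at most $\Lambda$, with coefficients in an extension of $\mathbb F$, vanishes on at most a $\Lambda/q$ fraction of $\mathbb F^k$. In particular, a polynomial of degree less than $q$ that vanishes at every point of a subspace restricts to the zero polynomial on it.

**Fact 2** (Bézout inequality; see [12, Proposition 2.3]) Let $V\subseteq\bar{\mathbb F}^k$ be the common zero set of any family of polynomials of degree at most $\Lambda$, where $\Lambda\ge1$. The degrees of the irreducible components of $V$ sum to at most $\Lambda^k$. A component $Z$ contains at most $\deg(Z)\,q^{\dim Z}$ points of $\mathbb F^k$.

**Fact 3** (a case of the matrix deviation inequality [28, Theorem 9.1.1]) Let $\mathcal U$ be a set of $M\ge2$ real vectors of norm at most $R$. Let $G$ be a matrix with $n$ rows and independent random entries $\pm n^{-1/2}$. Then, with a universal implied constant,
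$$\mathsf E\Big[\sup_{y\in\operatorname{conv}(\pm\mathcal U)}\big|\,\|Gy\|-\|y\|\,\big|\Big]=O\big(R\sqrt{(\log M)/n}\big).$$

## 3 Polynomials on random subspaces

### 3.1 A cancellation property of zero sets

Fix an integer $C\ge1$ and put $T=7C^4$. From now on the index $t$ ranges over $3T,3T+1,\ldots,3T+C$. Define rational weights $\kappa_t$ by
$$\sum_t\kappa_tz^t=z^{3T}\prod_{c=1}^C\frac{z-q^{-c}}{1-q^{-c}}.$$
For large $q$ they satisfy
$$\sum_t\kappa_t=1,\qquad\sum_t|\kappa_t|\le2,\qquad\sum_t\kappa_tq^{-ct}=0\quad(c=1,\ldots,C).\tag{1}$$

**Theorem 2** *Let $q$ be sufficiently large in terms of $C$, and let $k,\Lambda\ge1$ satisfy $2C\Lambda^k\le q$. Let $\phi$ be a nonzero polynomial map on $\mathbb F^k$ of degree at most $\Lambda$, with any number of components. Denote by $\pi_t$ the probability that $\phi$ vanishes on the span of $t$ independent random points. Then*
$$\Big|\sum_t\kappa_t\pi_t\Big|\le q^{-CT}.$$

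For the zero map the sum equals 1. For a nonzero linear form, each $\pi_t$ is at least $q^{-4T}$. Thus, when $C$ is large, the signed sum separates the zero map from all the others far better than any single $\pi_t$ does.

We first set up the geometry. Let $V\subsetneq\bar{\mathbb F}^k$ be the common zero set of the homogeneous parts of the components of $\phi$. By Fact 1, $\phi$ vanishes on a subspace $L\subseteq\mathbb F^k$ if and only if $L\subseteq V$. In that case the $\bar{\mathbb F}$-span $\bar L$ of $L$ also lies in $V$. Define
$$V_L=\{p\in\bar{\mathbb F}^k:\ p+\bar L\subseteq V\}.$$
This set is cut out by translates of the equations of $V$, so Fact 2 applies to it.

The connected group of maps $p\mapsto\lambda p+y$, with $\lambda\ne0$ and $y\in\bar L$, preserves $V_L$ and hence each of its irreducible components $Z$. In particular $0\in Z$. The set
$$\operatorname{St}(Z)=\{p\in\mathbb F^k:\ Z+\bar{\mathbb F}p=Z\}$$
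is therefore a subspace with $L\subseteq\operatorname{St}(Z)\subseteq V$. We have $V_{L+\langle p\rangle}\subseteq V_L$. If these two sets are nonempty and have the same dimension, then they share a component of that dimension. Consequently, for $V_L\neq\emptyset$,
$$\dim V_{L+\langle p\rangle}=\dim V_L\ \Longrightarrow\ p\in\operatorname{St}(Z)\text{ for a top-dimensional component }Z\text{ of }V_L.\tag{2}$$

Let $\mathcal W$ be the family of inclusion-maximal subspaces of $\mathbb F^k$ that lie in $V$ and have codimension at most $C$.

**Lemma 1** *Under the assumptions of Theorem 2, the following hold.*

(i) *If the subspace $L_0$ lies in no member of $\mathcal W$, and $p_1,\ldots,p_l$ are independent random points with $l\ge C$, then*
$$\operatorname{Prob}\{L_0+\langle p_1,\ldots,p_l\rangle\subseteq V\}\le2^lq^{-C(l-C)}.$$

(ii) $|\mathcal W|\le q^{C^2+1}$.

*Proof* Write $L_i=L_0+\langle p_1,\ldots,p_i\rangle$ and $V_i=V_{L_i}$.

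(i) For every component $Z$ of $V_i$ we have $L_0\subseteq\operatorname{St}(Z)\subseteq V$, so $\operatorname{St}(Z)$ has codimension greater than $C$. Let $B_i\subseteq\mathbb F^k$ be the union of the sets $Z\cap\mathbb F^k$ over the components of codimension greater than $C$, and of the sets $\operatorname{St}(Z)$ over the other components. It depends only on $p_1,\ldots,p_i$, and Fact 2 gives
$$|B_i|\le\Lambda^kq^{k-C-1}\le q^{k-C}.$$

Suppose that $L_l\subseteq V$. Then $p_{i+1}\in V_i$ for all $i<l$. If $p_{i+1}\notin B_i$, then $V_i$ has codimension at most $C$, and $\dim V_{i+1}<\dim V_i$ by (2). Since $V_0$ has positive codimension, this happens for at most $C$ indices. So $p_{i+1}\in B_i$ for at least $l-C$ indices, and a union bound over the set of these indices proves (i).

(ii) Take $L_0=\{0\}$, fix $W\in\mathcal W$, and first draw $p_1,\ldots,p_C$ from $W$. Each of $V_0,\ldots,V_C$ contains $\bar W$, so their codimensions lie in $\{1,\ldots,C\}$ and two consecutive ones are equal. By (2), $p_{i+1}\in\operatorname{St}(Z)$ for some $i<C$ and some component $Z$ of $V_i$.

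The probability that this occurs for a component with $W\not\subseteq\operatorname{St}(Z)$ is at most $C\Lambda^k/q\le1/2$. If $W\subseteq\operatorname{St}(Z)$, then equality holds by maximality. So with probability at least $1/2$, the subspace $W$ is on the list of the subspaces $\operatorname{St}(Z)$ coming from $V_0,\ldots,V_{C-1}$.

Now draw $p_1,\ldots,p_C$ from all of $\mathbb F^k$. Each $W\in\mathcal W$ is on the list with probability at least $q^{-C^2}/2$, and the list has at most $C\Lambda^k$ entries. Hence $|\mathcal W|\le2C\Lambda^kq^{C^2}\le q^{C^2+1}$. □

*Proof of Theorem 2* Fix $t$, draw $p_1,\ldots,p_t$, and let $L$ be their span. We consider two exceptional events.

- $\mathcal E_1$: $L\subseteq V$, and some set consisting of $p_1,\ldots,p_T$ and at most $C$ of the other points lies in no member of $\mathcal W$.
- $\mathcal E_2$: the points $p_1,\ldots,p_T$ lie in an intersection of at most $C+1$ members of $\mathcal W$ that has codimension greater than $C$.

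Each set in $\mathcal E_1$ leaves out at least $2T-C$ of the points. Lemma 1(i) and union bounds give
$$\operatorname{Prob}\{\mathcal E_1\}\le4^tq^{-C(2T-2C)},\qquad\operatorname{Prob}\{\mathcal E_2\}\le|\mathcal W|^{C+1}q^{-(C+1)T}.\tag{3}$$

We claim that if $L\subseteq V$ and neither event occurs, then $L$ lies in a member of $\mathcal W$. Suppose not. For $j=0,\ldots,C$ in turn, choose $W_j\in\mathcal W$ containing $p_1,\ldots,p_T$ and $p_{i_0},\ldots,p_{i_{j-1}}$, and then choose a point $p_{i_j}\notin W_j$. The point $p_{i_j}$ lies in all later subspaces $W_{j+1},\ldots,W_C$. Hence $W_0\cap\cdots\cap W_C$ has codimension at least $C+1$, so $\mathcal E_2$ occurs. This proves the claim.

Next we apply inclusion–exclusion. Let $\mathcal M$ be the set of intersections of nonempty subfamilies of $\mathcal W$ that have codimension at most $C$. Each is an intersection of at most $C$ members, so $|\mathcal M|\le|\mathcal W|^C$. Define integers $\lambda(M)$, independent of $t$, by
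$$\sum_{M'\in\mathcal M,\ M'\supseteq M}\lambda(M')=1\qquad(M\in\mathcal M).$$
Induction on the codimension $c\ge1$ of $M$ gives $|\lambda(M)|\le|\mathcal M|^{c-1}$. Therefore $\sum_M|\lambda(M)|\le|\mathcal W|^{C^2}$.

Let $X$ be the sum of $\lambda(M)$ over those $M\in\mathcal M$ that contain $L$. If $L\not\subseteq V$, then $X=0$. Suppose that $L\subseteq V$ and neither exceptional event occurs. Then the members of $\mathcal W$ containing $L$ form a nonempty family. Their intersection has codimension at most $C$, since otherwise at most $C+1$ of them would witness $\mathcal E_2$. This intersection is the smallest element of $\mathcal M$ containing $L$, so $X=1$.

By (3), Lemma 1(ii), and the inequality $(C^2+1)(C^2+C+1)\le6C^4<T$,
$$\Big|\pi_t-\sum_{M\in\mathcal M}\lambda(M)\,q^{-t\operatorname{codim}M}\Big|=|\pi_t-\mathsf E[X]|\le\operatorname{Prob}\{\mathcal E_1\}+\big(1+|\mathcal W|^{C^2}\big)\operatorname{Prob}\{\mathcal E_2\}\le\tfrac12q^{-CT}$$
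for large $q$. Multiply by $\kappa_t$ and sum over $t$. By (1), the term of every $M$ cancels, and the errors total at most $q^{-CT}$. □

### 3.2 Encoding a coloring by polynomial identities

Let $\mathcal G$ be a graph with $s$ vertices and maximum degree 4. With $C$ and $T$ as above, put
$$D=8(C+5)T,\qquad H=\lceil s^{1/(4D)}\rceil,\qquad\gamma=\frac1{16D}.$$
Choose a prime $q$ with $H^{1/4}\le\log_2q\le H^{1/4}+2$, and put
$$\Delta=5DH,\qquad\mu=\lceil4D\log_2q\rceil,\qquad\Lambda=(\mu+1)\Delta=O(H^{5/4}).$$
Asymptotic notation refers to $s\to\infty$ with $C$ fixed, and $s$ is assumed to be large. Since $\log q=\Theta(s^\gamma)$, every fixed power of $s$ is $q^{o(1)}$. In particular, Theorem 2 applies with this $\Lambda$ whenever $k\le D$.

**Lemma 2** *A polynomial-time randomized procedure constructs, with probability $1-o(1)$, an integer $h=O(s/H^{D-1})$ and a system of equations*
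$$\Psi\big(p,u(p),\nabla u(p)\big)=0\tag{4}$$
*for an unknown polynomial map $u:\mathbb F^D\to\mathbb F^h$. Each $\Psi$ is a polynomial of degree at most $DH$ in $p$ and at most 4 in its other arguments. Moreover:*

(i) *if $\mathcal G$ is 3-colorable, then some $u$ of degree at most $\Delta$ satisfies (4) identically;*

(ii) *if some $u$ of degree less than $q$ satisfies (4) identically, then $\mathcal G$ is 3-colorable.*

*Proof* Place the vertices at independent random points of the grid $\{0,\ldots,H-1\}^D\subseteq\mathbb F^D$. A *wire* is a variable attached to an axis-parallel line of the grid. Give each vertex a wire on the line through its position in direction 1. Orient the edges arbitrarily. For each edge, walk from its tail to its head by resetting the coordinates $1,\ldots,D$ in turn, and put a new wire on each of the $D$ lines used, including for steps of length zero.

We impose the following conditions, each at a grid point through which the wires involved pass.

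- Each vertex wire $c$ satisfies $c(c-1)(c-2)=0$.
- The first wire of an edge equals the wire of its tail, and consecutive wires of an edge are equal.
- The last wire $c$ of an edge and the wire $c'$ of its head satisfy $((c-c')^2-1)((c-c')^2-4)=0$.

These conditions are solvable if and only if $\mathcal G$ is 3-colorable.

There are at most $3s$ wires in each direction. The line of a wire is uniform among the $H^{D-1}$ lines of its direction, and is independent of the lines of all but $O(1)$ other wires. So the number of wires on a given line has mean at most $3s/H^{D-1}$ and variance $O(s/H^{D-1})$. By Chebyshev's inequality and a union bound, with probability $1-O(H^{2D}/s)=1-o(1)$ no line carries more than $k=\lceil4s/H^{D-1}\rceil$ wires. Otherwise the procedure reports failure.

Introduce unknown polynomials $u_{i,l}$ for $i\le D$ and $l\le k$, with the equations $\partial u_{i,l}/\partial p_i=0$. In degree less than $q$, this says that $u_{i,l}$ is constant on each line of direction $i$. Its value there represents the $l$-th wire on that line.

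Each wire occurs in at most five conditions. After padding with zeros, the conditions at a grid point $\omega$ are therefore given by polynomials $E_{\omega,j}$, $j\le5Dk$, of degree at most 4 in the values $u_{i,l}(\omega)$. Let $\chi_\omega$ be the Lagrange polynomial of $\omega$ on the grid, and let $Y(\tau)=\tau(\tau-1)\cdots(\tau-H+1)$. Introduce further unknown polynomials $z_{i,j}$ and the equations
$$\sum_\omega\chi_\omega(p)\,E_{\omega,j}\big((u_{i,l}(p))_{i,l}\big)=\sum_{i=1}^DY(p_i)\,z_{i,j}(p),\qquad j=1,\ldots,5Dk.\tag{5}$$
The map $u$ consists of all the $u_{i,l}$ and $z_{i,j}$.

Evaluating (5) at the grid points proves (ii). For (i), interpolate valid wire values by polynomials $u_{i,l}$ of degree at most $DH$ that do not involve $p_i$. The left side of (5) then has degree at most $\Delta$ and vanishes on the grid. Division by $Y(p_1),\ldots,Y(p_D)$ leaves no remainder and gives quotients $z_{i,j}$ of degree at most $\Delta$ (cf. [1]). □

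Fix a system (4) produced by Lemma 2. A *view* is a subspace of $\mathbb F^D$ of codimension 2. The set $\mathcal V$ of views satisfies $q^{2D-4}\le|\mathcal V|\le q^{2D}$. A *local solution* on a view $S$ is a polynomial map $u:\mathbb F^D\to\mathbb F^h$ of degree at most $\Delta$ that satisfies (4) at all points of $S$.

Let $\operatorname{jet}u(p)$ be the list of all partial derivatives of $u$ at $p$ of order at most $\mu+1$, including $u(p)$ itself. A *label* of $S$ is the restriction to $S$ of $\operatorname{jet}u$, where $u$ is a local solution on $S$.

Choose coordinates in which $S=\{p_1=p_2=0\}$. Monomials of total degree greater than $\mu+1$ in $p_1,p_2$ do not affect the label. So all labels of $S$ can be listed by testing at most
$$q^{h(\mu+2)^2(\Delta+1)^{D-2}}=2^{O(s/H^{1/4})}=2^{O(s^{1-\gamma})}\tag{6}$$
candidates. If some view has no label, then $\mathcal G$ is not 3-colorable. In the analysis below we assume that every view has one.

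### 3.3 Agreement among local solutions

A *selection* is a choice of a local solution $u_S$ on every view $S$. Write $w_S=(u_S,\nabla u_S)$. Two views *agree*, written $S\sim S'$, if $w_S=w_{S'}$ on $S\cap S'$. Put
$$\eta=q^{7-D},\qquad\theta=q^{-D/4}.$$
A distribution is *invariant* if it is preserved by all invertible linear maps of $\mathbb F^D$.

**Lemma 3** (i) *Let $\phi$ be a nonzero polynomial map of degree at most $\Lambda$ on a subspace $A\subseteq\mathbb F^D$ of codimension at most 4. For a random view $S$, the probability that $\phi$ vanishes on $A\cap S$ is at most $\eta$.*

(ii) *Let $(U,U')$ be a pair of subspaces of dimension at most 2, drawn from an invariant distribution. Given this pair, draw independent random views $S\supseteq U$ and $S'\supseteq U'$. Then the distribution of $(S,S')$ is within total variation distance $\eta$ of the uniform distribution on $\mathcal V^2$.*

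*Proof* (i) Draw a random linearly independent $(D-6)$-tuple in $A\cap S$. By symmetry, it is uniform among such tuples in $A$. A tuple of $D-6$ independent random points of $A$ is linearly independent with probability at least $1/2$. By Fact 1, the probability in question is at most $2(\Lambda/q)^{D-6}\le\eta$.

(ii) Given $S$ and $U'$, the annihilator of $S'$ is a random plane in a space of dimension at least $D-2$. It meets the annihilator of $S$ nontrivially with probability at most $(q+1)q^{4-D}\le\eta$. The same bound holds under the uniform distribution. The linear group acts transitively on the pairs whose annihilators meet trivially, so the two distributions coincide when conditioned on this event. □

**Proposition 2** *If $\mathcal G$ is not 3-colorable, then in every selection two independent random views agree with probability less than $\theta$.*

*Proof* Suppose that they agree with probability at least $\theta$. For a view $S_0$, let $\mathcal N$ be the set of views that agree with $S_0$, and put
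$$\nu=\operatorname{Prob}\{S\in\mathcal N\},\qquad\beta=\operatorname{Prob}\{S,S'\in\mathcal N,\ S\not\sim S'\}.$$
If $S$ and $S'$ both agree with $S_0$, then $w_S-w_{S'}$ vanishes on $S\cap S'\cap S_0$. For random $S_0$, Lemma 3(i) thus gives $\mathsf E[\beta]\le\eta$, while $\mathsf E[\nu]\ge\theta$. We can fix $S_0$ with $\nu-\theta\beta/(2\eta)\ge\theta/2$. Then $\nu\ge\theta/2$ and $\beta\le2\eta/\theta$.

For a subspace $U$ of dimension at most 2, let $\nu_U$ be the fraction of the views containing $U$ that belong to $\mathcal N$. Call $U$ *good* if $\nu_U\ge\nu/2$. If $U$ has an invariant distribution, then $\mathsf E[\nu_U]=\nu$, and Lemma 3(ii) with $U'=U$ gives $\mathsf E[\nu_U^2]\le\nu^2+\eta$. So $U$ fails to be good with probability at most $4\eta/\nu^2$.

Put $B=5D\Delta$. Draw a random point $p_0$ and, independently, a random basis $e_1,\ldots,e_D$ of $\mathbb F^D$. Consider the grid of points
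$$p_0+\sum_i\tau_ie_i,\qquad\tau\in\{0,\ldots,B\}^D,$$
together with the lines through them in the directions $e_i$. For each grid point $p$ and each grid line $\ell$ whose span is good, independently draw a member $S_p$, respectively $S_\ell$, of $\mathcal N$ that contains it.

An incident pair $p\in\ell$ *fails* if one of the two spans is not good, or if $S_p\not\sim S_\ell$. The pair of spans has an invariant distribution. By Lemma 3(ii), the probability of failure is at most
$$\frac{8\eta}{\nu^2}+\frac4{\nu^2}(\beta+\eta)=O(\eta/\theta^3)=O(q^{7-D/4}).$$
There are only $D(B+1)^D=q^{o(1)}$ incident pairs, so we can fix an outcome in which none fails.

Let $\hat w=(\hat u,\hat u')$ be the polynomial map of degree at most $B$ in each $\tau_i$ that satisfies $\hat w(p)=w_{S_p}(p)$ at all grid points. On a grid line $\ell$ it equals $w_{S_\ell}$ at $B+1$ points, and hence identically. For $j>\Delta$, the coefficient of $\tau_i^j$ in $\hat w$ therefore vanishes on the grid in the other variables, so it is zero. Thus $\hat w$ has total degree at most $D\Delta$.

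The identity $\hat w=w_{S_\ell}$ on $\ell$ also shows that $(\nabla\hat u-\hat u')e_i$ vanishes at every grid point, for each $i$. So does each $\Psi(p,\hat w(p))$, because $u_{S_p}$ is a local solution. These polynomials have degree at most $DH+4D\Delta\le B$, so they vanish identically. Hence $\hat u$ satisfies (4), and $\mathcal G$ is 3-colorable by Lemma 2(ii). □

The next proposition is the reason for including many derivatives in a label. It shows that, away from the zero set of one polynomial per view, coincidence of labels at a single point almost always forces full agreement.

**Proposition 3** *For every selection there are integers $i(S)$, and nonzero polynomials $g_S:S\to\mathbb F$ of degree at most $\Lambda$, with the following property. If $p\in S$ and $g_S(p)\ne0$, then a random view $S'$ satisfies*
$$\operatorname{Prob}\{i(S')\ge i(S),\ \ p\in S',\ \ \operatorname{jet}u_{S'}(p)=\operatorname{jet}u_S(p),\ \ S'\not\sim S\}\le\eta.\tag{7}$$

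*Proof* Identify the target space $\mathbb F^{h(D+1)}$ of the maps $w_S$, $\mathbb F$-linearly, with an extension field $\mathbb K$ of $\mathbb F$. For $0\le j\le\mu$, put
$$y_j^S(p,e)=\frac{d^j}{d\tau^j}\,w_S(p+\tau e)\Big|_{\tau=0}.$$
This is a polynomial of total degree at most $\Delta$ in $(p,e)$. Its value is determined by $e$ and $\operatorname{jet}u_S(p)$.

There are at most $q^{4D}<2^{\mu+1}$ triples $(S,p,e)$ with $p,e\in S$. So there is a nonzero $Q_0\in\mathbb K[y_0,\ldots,y_\mu]$, of degree at most one in each variable, that vanishes at all the corresponding points $(y_j^S(p,e))_j$.

As long as $Q_i$ is not constant, let $y_r$ be the variable of highest index occurring in it, and write
$$Q_i=Q_{i+1}(y_0,\ldots,y_{r-1})\,y_r+R_i(y_0,\ldots,y_{r-1}).$$
The sequence ends with a nonzero constant. Let $Q_i^S(p,e)$ be obtained by substituting $y_j^S(p,e)$ for $y_j$. Its degree is at most $(\mu+1)\Delta=\Lambda$.

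Define $i(S)$ as the least $i\ge0$ for which $Q_{i+1}^S$ does not vanish on $S\times S$. Thus $Q_0^S,\ldots,Q^S_{i(S)}$ all vanish there. Choose $e_0\in S$ and an $\mathbb F$-linear map $\lambda:\mathbb K\to\mathbb F$ such that
$$g_S(p)=\lambda\big(Q^S_{i(S)+1}(p,e_0)\big)$$
is a nonzero polynomial on $S$.

Now fix $S$ and $p\in S$ with $g_S(p)\ne0$, and write $i=i(S)$. Then $\phi(e)=Q_{i+1}^S(p,e)$ is a nonzero polynomial on $S$. Let $S'$ satisfy the four conditions in (7), and suppose that $e\in S\cap S'$ has $\phi(e)\ne0$. Since $i(S')\ge i$, both $f(\tau)=w_S(p+\tau e)$ and $\tilde f(\tau)=w_{S'}(p+\tau e)$ solve the differential equation
$$Q_{i+1}\big(f,\ldots,f^{(r-1)}\big)\,f^{(r)}+R_i\big(f,\ldots,f^{(r-1)}\big)=0.$$
Their derivatives of order less than $r$ coincide at $0$. Differentiating the equation $j$ times expresses $\phi(e)f^{(r+j)}(0)$ in terms of derivatives of lower order, and likewise for $\tilde f$. By induction, all derivatives of $f$ and $\tilde f$ coincide at $0$. Their degrees are below the characteristic $q$, so $f=\tilde f$.

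We have shown that $\phi(e)\cdot(w_S-w_{S'})(p+e)=0$ for every $e\in S\cap S'$. This product has degree less than $q$, so one factor is the zero polynomial on $S\cap S'$. The second factor is not, because $S'\not\sim S$ and $p\in S\cap S'$. Hence $\phi$ vanishes on $S\cap S'$. As $\phi$ does not depend on $S'$, Lemma 3(i) proves (7). □

## 4 Hardness of optimization with quadratic constraints

### 4.1 Norm maximization over a symmetric polytope

We keep the parameters of Sect. 3.2 and put
$$\sigma=q^{-CT},\qquad R=q^{4T},\qquad n=q^{D/4}=q^{2(C+5)T}.$$
We first work in a Euclidean space of much higher dimension than $n$. It has an orthonormal basis vector $\mathbf e(\mathbf p,\varphi)$ for each tuple $\mathbf p\in(\mathbb F^D)^t$, with $3T\le t\le3T+C$, and each function $\varphi$ on $\langle\mathbf p\rangle$ that is the restriction of a label of some view containing $\mathbf p$.

For a label $\psi$ of a view $S$, define
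$$\mathbf a(S,\psi)=\sum_t\kappa_t\,q^{2t-Dt/2}\sum_{\mathbf p\in S^t}\mathbf e\big(\mathbf p,\psi|_{\langle\mathbf p\rangle}\big).$$
For a nonzero polynomial $g:S\to\mathbb F$ of degree at most $\Lambda$, let $\mathbf b(S,\psi,g)$ be the same sum restricted to those $\mathbf p$ for which $g$ vanishes on $\langle\mathbf p\rangle$. Since $|S|=q^{D-2}$,
$$\|\mathbf b(S,\psi,g)\|^2\le\|\mathbf a(S,\psi)\|^2=\sum_t\kappa_t^2q^{2t}\le4q^{6T+2C}\le R^2.\tag{8}$$

**Lemma 4** *If $\mathcal G$ is 3-colorable, then there is a vector $\xi$ with $\|\xi\|^2=C+1$ such that every view $S$ has a label $\psi$ with $\mathbf a(S,\psi)^{\mathrm T}\xi=1$, and*
$$|\mathbf b(S,\psi,g)^{\mathrm T}\xi|\le\sigma\qquad\text{for all }S,\psi,g.$$

*Proof* Let $u$ be the solution from Lemma 2(i). Then $\operatorname{jet}u$ restricts to a label of every view. Each tuple $\mathbf p$ lies in some view, so we may define
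$$\xi=\sum_tq^{-Dt/2}\sum_{\mathbf p\in(\mathbb F^D)^t}\mathbf e\big(\mathbf p,\operatorname{jet}u|_{\langle\mathbf p\rangle}\big).$$
Each $t$ contributes 1 to $\|\xi\|^2$. For $\psi=\operatorname{jet}u|_S$ we get $\mathbf a(S,\psi)^{\mathrm T}\xi=\sum_t\kappa_t=1$. For arbitrary $\psi$ and $g$,
$$\mathbf b(S,\psi,g)^{\mathrm T}\xi=\sum_t\kappa_t\operatorname{Prob}_{\mathbf p\in S^t}\big\{(g,\ \psi-\operatorname{jet}u)\text{ vanishes on }\langle\mathbf p\rangle\big\}.$$
The map $(g,\psi-\operatorname{jet}u)$ on $S$ is nonzero and has degree at most $\Lambda$, so Theorem 2 applies. □

**Lemma 5** *Suppose that $\mathcal G$ is not 3-colorable, and choose any label $\psi_S$ and sign $\varepsilon_S\in\{\pm1\}$ for each view $S$. Then there are nonzero polynomials $g_S$ on $S$, of degree at most $\Lambda$, such that the vectors $\mathbf r_S=\mathbf a(S,\psi_S)-\mathbf b(S,\psi_S,g_S)$ satisfy*
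$$\big\|\mathsf E_S[\varepsilon_S\mathbf r_S]\big\|\le\sigma/q.$$

*Proof* Take a selection with these labels, and let $i(S)$ and $g_S$ be given by Proposition 3. Say that a tuple $\mathbf p\in S^t$ is *shared with* $S'$ if $\langle\mathbf p\rangle\subseteq S'$, the two labels coincide on $\langle\mathbf p\rangle$, and $g_S$ does not vanish on all of $\langle\mathbf p\rangle$. By the definitions,
$$0\le\mathbf r_S^{\mathrm T}\mathbf r_{S'}\le\sum_t\kappa_t^2q^{2t}\operatorname{Prob}_{\mathbf p\in S^t}\{\mathbf p\text{ is shared with }S'\}.$$

Fix $S$ and $\mathbf p$. If $g_S$ vanishes on $\langle\mathbf p\rangle$, then $\mathbf p$ is never shared. Otherwise, fix a point $p\in\langle\mathbf p\rangle$ with $g_S(p)\ne0$. By (7), the probability that a random $S'$ has $i(S')\ge i(S)$ and shares $\mathbf p$ is at most $\operatorname{Prob}_{S'}\{S'\sim S\}+\eta$.

We now average over $S$ and $\mathbf p$. Using the symmetry of the inner product, (8), and Proposition 2, we obtain
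$$
\begin{aligned}
\big\|\mathsf E_S[\varepsilon_S\mathbf r_S]\big\|^2
&\le2\,\mathsf E_{S,S'}\big[\mathbf r_S^{\mathrm T}\mathbf r_{S'}\,\mathbf 1\{i(S')\ge i(S)\}\big]\\
&\le2R^2(\theta+\eta)\le4q^{8T-D/4}=4q^{-2T}\sigma^2\le\sigma^2/q^2.
\end{aligned}
$$
□

The complete reduction is as follows.

**Reduction 1**

- *Input: a graph $\mathcal G$ with $s$ vertices and maximum degree 4.*
- *Construct the system (4) and list all labels. If the construction fails or some view has no label, output the zero objective, with $J=n$, over $[-1,1]^n$ and stop.*
- *Compute all vectors $\mathbf a(S,\psi)$ and $\mathbf b(S,\psi,g)$.*
- *Draw a matrix $G$ with $n$ rows and independent random entries $\pm n^{-1/2}$.*
- *Output: the following instance of $(P_{\max})$, with each constraint divided by its right side.*

$$
\begin{array}{ll}
\max & \Phi(x)=\displaystyle\frac2{|\mathcal V|}\sum_{S\in\mathcal V}\max_\psi\big|(G\mathbf a(S,\psi))^{\mathrm T}x\big|\\[2mm]
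\text{s.t.} & |(G\mathbf b(S,\psi,g))^{\mathrm T}x|\le2\sigma\quad\text{for all }S,\psi,g,\\[1mm]
& |x_i|\le s/\sqrt n,\quad i=1,\ldots,n.
\end{array}
$$

**Theorem 3** *For every $0<\epsilon<1/2$, the constant $C$ can be chosen so that the following holds. Reduction 1 runs in time $2^{O(s^{1-\gamma})}$ and outputs an instance with $\log n=\Theta(s^\gamma)$ and $J\ge n$. With probability $1-o(1)$,*

(i) *$v(P_{\max})\ge1$ if $\mathcal G$ is 3-colorable;*

(ii) *$v(P_{\max})<n^{-1/2+\epsilon}$ if $\mathcal G$ is not 3-colorable.*

*Consequently, under rETH, Problem $(P_{\max})$ admits no polynomial-time randomized algorithm with approximation ratio $n^{-1/2+\epsilon}$.*

*Proof* There are $q^{O(1)}=2^{O(s^\gamma)}$ views and tuples. The number of polynomials $g$ on a view is at most $q^{(\Lambda+1)^D}=2^{O(\sqrt s)}$. Together with (6), this gives the running time. All data are rational, since $D$ is even and $n$ is a perfect square. Also $|\mathcal V|\ge n$. The construction of (4) fails with probability $o(1)$, and the output is correct if some view has no label. So we may assume that the reduction reaches its last step.

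Let $\mathcal U$ consist of all the vectors $\mathbf a(S,\psi)$ and $\mathbf b(S,\psi,g)$. If $\mathcal G$ is 3-colorable, add $R\xi/\|\xi\|$, with $\xi$ from Lemma 4. This set does not depend on $G$, has at most $2^s$ elements, and lies in the ball of radius $R$. Since $R\sqrt{s/n}=\sqrt s\,q^{-T}\sigma$, Fact 3 and Markov's inequality show that, with probability $1-o(1)$,
$$\big|\,\|Gy\|-\|y\|\,\big|\le\sigma/q\qquad\text{for all }y\in\operatorname{conv}(\pm\mathcal U).\tag{9}$$

Suppose that $\mathcal G$ is 3-colorable. For $y,y'\in\mathcal U$, applying (9) to $(y\pm y')/2$ gives
$$|(Gy)^{\mathrm T}Gy'-y^{\mathrm T}y'|\le6R\sigma/q.$$
Taking $y'=R\xi/\|\xi\|$, we see that the point $x=G\xi$ satisfies
$$|(Gy)^{\mathrm T}x-y^{\mathrm T}\xi|\le6\|\xi\|\sigma/q\le\sigma\qquad(y\in\mathcal U).$$
By Lemma 4, $x$ satisfies the first group of constraints and $\Phi(x)\ge2(1-\sigma)\ge1$. By Hoeffding's inequality, it violates the second group with probability at most $2n\exp(-s^2/(2C+2))=o(1)$. This proves (i).

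Suppose now that $\mathcal G$ is not 3-colorable, and let $x$ be feasible, so that $\|x\|\le s$. Choose labels and signs with
$$\Phi(x)=2\,\mathsf E_S\big[\varepsilon_S(G\mathbf a(S,\psi_S))^{\mathrm T}x\big].$$
Apply Lemma 5 and put $\bar{\mathbf r}=\mathsf E_S[\varepsilon_S\mathbf r_S]$. Since $\bar{\mathbf r}/2\in\operatorname{conv}(\pm\mathcal U)$, (9) gives $\|G\bar{\mathbf r}\|\le3\sigma/q$. Therefore
$$\tfrac12\Phi(x)=\mathsf E_S\big[\varepsilon_S(G\mathbf b(S,\psi_S,g_S))^{\mathrm T}x\big]+(G\bar{\mathbf r})^{\mathrm T}x\le2\sigma+\frac{3s\sigma}q\le3\sigma.$$
Finally,
$$\sigma=n^{-\frac12+\frac5{2C+10}}.$$
Choosing $C$ with $5/(2C+10)<\epsilon$ proves (ii) for large $s$.

A polynomial-time algorithm with ratio $n^{-1/2+\epsilon}$ would distinguish (i) from (ii) in time $2^{O(s^{1-\gamma})}$, contrary to rETH. □

### 4.2 Multi-linear function optimization with quadratic constraints

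It remains to express $\Phi$ through a multi-linear function. We treat $d=3$ first and obtain higher degrees by taking products.

**Lemma 6** *Fix $d\ge3$. From an instance of $(P_{\max})$ one can construct, in polynomial time, a $d$-linear function $F$ such that*
$$\max_{\|y\|_\infty\le1,\ \|z\|_\infty\le1}F(x^1,\ldots,x^{d-2},y,z)=\prod_{k=1}^{d-2}\Phi(x^k)\qquad\text{for all }x^1,\ldots,x^{d-2}\in\Re^n.$$
*The vectors $y$ and $z$ have the same dimension, which is at least $J$.*

*Proof* Let $d=3$, and let $M$ be the least power of two with $M\ge\max_j|A_j|$. For each $j$, assign to the elements $a\in A_j$ distinct rows $\zeta_{j,a}\in\{\pm1\}^M$ of the Sylvester–Hadamard matrix of order $M$. Write $y=(y_1,\ldots,y_J)$ and $z=(z_1,\ldots,z_J)$, with blocks in $\Re^M$, and put
$$F(x,y,z)=\frac1{M^2}\sum_{j=1}^J\sum_{a\in A_j}(a^{\mathrm T}x)(\zeta_{j,a}^{\mathrm T}y_j)(\zeta_{j,a}^{\mathrm T}z_j).$$
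The rows are orthogonal, so on the hypercube
$$\sum_{a\in A_j}(\zeta_{j,a}^{\mathrm T}y_j)^2\le M\|y_j\|^2\le M^2,$$
and likewise for $z_j$. The Cauchy–Schwarz inequality gives $F(x,y,z)\le\Phi(x)$. Equality holds for $y_j=\zeta_{j,a}$ and $z_j=\pm\zeta_{j,a}$, where $a$ maximizes $|a^{\mathrm T}x|$ over $A_j$ and the sign is that of $a^{\mathrm T}x$.

For general $d$, apply this construction to the $J^{d-2}$ sets
$$\{a_1\otimes\cdots\otimes a_{d-2}:\ a_k\in A_{j_k}\},\qquad1\le j_1,\ldots,j_{d-2}\le J,$$
and substitute $x=x^1\otimes\cdots\otimes x^{d-2}$. Both the maxima and their sum factor over $k$. □

*Proof of Theorem 1* Apply Theorem 3 with $\epsilon/2$ in place of $\epsilon$, and then apply Lemma 6. Require each of $x^1,\ldots,x^{d-2}$ to satisfy the constraints of $(P_{\max})$, written as $x^{\mathrm T}b_ib_i^{\mathrm T}x\le1$. Let $x^{d-1}=y$ and $x^d=z$ range over hypercubes. This is an instance of $(B^1_{\max})$ with rank-one constraints, and
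$$n_1=\cdots=n_{d-2}=n\le n_{d-1}=n_d,\qquad v(B^1_{\max})=v(P_{\max})^{d-2}.$$
Its encoding length satisfies $\log N=O(s^{1-\gamma})$, while $\log n=\Theta(s^\gamma)$. Hence $\log N\le(\log n)^{1/\gamma}$ for large $s$.

With probability $1-o(1)$, the optimal value is at least 1 if $\mathcal G$ is 3-colorable, and less than $n^{-(d-2)(1/2-\epsilon/2)}$ otherwise. In the first case, an algorithm with the stated ratio returns at least $n^{-(d-2)(1/2-\epsilon)}$, which exceeds the optimal value in the second case. If it ran in polynomial time, we could decide 3-colorability with bounded error in time $2^{O(s^{1-\gamma})}$. This contradicts rETH. □

## 5 Concluding remarks

The proof uses less than rETH. It is enough that, for every $\gamma>0$, 3-colorability of graphs of maximum degree 4 has no bounded-error algorithm with running time $2^{O(s^{1-\gamma})}$.

Theorem 1 determines the best exponent for guarantees that, like the one in [11], depend at most polylogarithmically on $m$ and on the two largest dimensions. It does not determine the best power of $\log m$, and it is not an NP-hardness result. It also leaves open what can be achieved when $n_d$ and $m$ are polynomial in $n_1$.

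In particular, we make no claim about the tightness of the ratios in [11] for homogeneous polynomials in a single vector variable, or for spherical constraints. Proposition 1 shows that objectives of the form $\Phi$ cannot give an exponent above $1/4$ over a Euclidean ball, so the additional constraints are essential to our construction.
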